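# The Necessity of Decaying Steps: The Optimal Transfer Attack for Every Iteration Budget on Gaussian Landscapes

Claude

*Autonomous unpublished manuscript*

## Abstract

A transfer attack climbs a surrogate loss in order to raise a target loss that it never sees. Experiments suggest that momentum and decaying step-sizes help and that extra sign steps can hurt, but convergence on the surrogate cannot tell us which choices are right for the target. We determine the optimal attack when the two losses form a stationary isotropic Gaussian pair in high dimension $d$. No concavity is assumed. For every number of iterations $T$, among all attacks that use $o(d)$ gradients per iteration, the largest target loss is attained by a heavy-ball method with strictly decreasing step-sizes, neighborhood-averaged gradients and a soft clip. Any attack that matches this loss must output essentially the same adversarial example as such a method. Every attack that ends with a sign step falls short by a constant. The optimal loss increases strictly with $T$ and is within $O(1/T)$ of the best achievable with $o(d)$ gradients in total.

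## 1. Introduction

Adversarial examples (AEs) are usually crafted on a surrogate model and then presented to an unknown target. The standard optimizers are FGSM [2], its iterative versions I-FGSM [3] and PGD [4], and MI-FGSM [5], which adds heavy-ball (HB) momentum [6]. Later attacks also average gradients over a neighborhood [7, 8, 9].

Tao et al. [1] report that these optimizers are unstable. In one of their experiments, the transfer success rate of I-FGSM falls from 37.1% with two iterations to 15.5% with twenty. They trace this to the step-size hidden in the sign operation, and propose Monotonically Decreasing Coordinate-wise Step-sizes (MDCS). For a concave loss they prove that the averaged iterate converges at rate $O(1/\sqrt T)$.

That guarantee concerns the surrogate, and the target does not appear in it. The main thesis of [1] therefore remains open: are decaying steps the right rule for *transfer*? An answer requires a joint model of the two losses and a comparison with every other attack. It must also hold for each finite $T$, since attacks are run for about ten iterations.

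We give such an answer for the standard average-case model of a non-concave landscape, the stationary isotropic Gaussian random function [15, 16]. The surrogate and the target may be correlated in any way that respects this symmetry. We make three contributions.

- For every $T$ we find the optimal transfer attack among all adaptive randomized attacks. It is a Decaying-Step Heavy-Ball method (DSHB). Momentum, decay and neighborhood averaging all come out of the optimization.
- We prove a converse. Every nearly optimal attack returns nearly the same AE as DSHB. In particular, no sign-based attack is optimal, whatever its momentum, sampling or step-size schedule.
- We prove that optimal transfer is stable. Each extra iteration strictly helps, and the remaining gap is $O(1/T)$. In the same model, an extra iteration can strictly hurt I-FGSM.

## 2. Related Work

Place the clean example at the origin and let $\mathbf Q=[-\epsilon,\epsilon]^d$. Write $J$ for the surrogate loss and $\tilde J$ for the target loss. The transfer problem is

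$$\max\ \tilde J(x^{adv})\quad\text{s.t. } x^{adv}\in\mathbf Q,$$

where only $J$ and $\nabla J$ can be evaluated. Sign-based attacks iterate

$$x_t=\mathrm{Clip}\big(x_{t-1}+\alpha_t\,\mathrm{sign}(m_t)\big),\tag{1}$$

where Clip projects each coordinate onto $[-\epsilon,\epsilon]$. I-FGSM takes $m_t=\nabla J(x_{t-1})$ and $\alpha_t=\epsilon/T$, and FGSM is the case $T=1$. MI-FGSM lets $m_t$ accumulate normalized gradients. VMI-FGSM [7] and PGN [8] use a batch of gradients in each iteration.

Sign methods can fail to converge on convex problems, even with momentum [10, 11], while suitable momentum schedules restore asymptotic convergence [12]. These results concern a single loss. Work on transferability gives bounds through gradient similarity and smoothness [13], or compares attacks through a proxy [14]. It does not identify an optimal attack.

On Gaussian random functions, Benning and Döring derive the best single step [15]. They also show that gradient span algorithms have deterministic high-dimensional limits [16]. That class excludes coordinate-wise methods. Optimal methods for a finite number of steps are known for random quadratics [17] and for some estimation problems [21].

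The closest results concern spin glasses. Subag [18] and El Alaoui, Montanari and Sellke [19] construct incremental algorithms, and Huang and Sellke [20] show that their limiting value is the best possible among overlap-concentrated algorithms. Our scalar problem (3) is a finite-horizon relative of the control problem in [19], and our recursion (8) plays the role of the Parisi equation. Those works treat one loss and let $T\to\infty$. We treat two losses and unrestricted attacks, and determine both the optimal method and its output at each finite $T$. Our analysis of the iterates uses the conditioning technique of [22, 23, 16].

## 3. The Proposed DSHB

We first describe the model, then derive the parameters of the attack from a scalar problem, and then state the results.

For a vector, $|x|=\|x\|_2/\sqrt d$ denotes its root mean square. Scalar functions act on vectors coordinate-wise. Limits are taken as $d\to\infty$ with $\epsilon$ fixed, and $o_P(1)$ denotes a term that tends to zero in probability.

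A **$(T,B)$-attack** runs for $T$ iterations. In each one it chooses $B$ points of $\mathbb R^d$ and receives $J$ and $\nabla J$ at those points. It then outputs $x^{adv}\in\mathbf Q$. Each choice may be any measurable function of earlier answers and an independent random seed. Its gain is

$$\mathrm{Gain}=\big(\tilde J(x^{adv})-\tilde J(0)\big)/d .$$

The attack is **$q$-valued** if, before its last batch is answered, each coordinate of $x^{adv}$ is already confined to a known set of at most $q$ values. An attack that ends with (1) is 3-valued for any $m_T$, provided $x_{T-1}$ and $\alpha_T$ are fixed before that batch. This includes random starts and coordinate-wise step-sizes.

**Assumption 1.** The pair $(J,\tilde J)$ is centered and jointly Gaussian. The covariance between its values at $x$ and $y$ is $d\,K(|x-y|^2/2)$, where $K$ is a continuous $2\times2$ matrix function that does not depend on $d$.

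By Schoenberg's theorem [24], applied to linear combinations of $J$ and $\tilde J$, we have $K(\tau)=\int_{[0,\infty)}e^{-\omega\tau}M(d\omega)$ for a positive semidefinite matrix measure $M$. Write $\mu=M_{11}$ and $M_{12}=\rho\mu$, so that $\rho^2\mu\le M_{22}$. The number $\rho(\omega)$ is the regression coefficient of the target on the surrogate at squared frequency $\omega$.

**Assumption 2.** $K_{12}$ is not constant, and $\int\omega^{1+\gamma}\,\mathrm{tr}M(d\omega)<\infty$ for some $\gamma\in(0,1]$.

The first condition says that something can be transferred. The second gives $C^1$ sample paths, whose gradients need not be Lipschitz. The optimal gain will depend on the model only through

$$g(s)=\int\omega\,\rho(\omega)^2e^{-\omega s}\,\mu(d\omega).\tag{2}$$

This function is positive and continuous on $[0,\infty)$. On $(0,\infty)$ it is smooth and $g'<0$.

**The scalar problem.** A *schedule* is a point $s$ of $\mathcal S_T=\{\epsilon^2\ge s_1\ge\dots\ge s_T\ge0\}$. Put $\sigma_1^2=g(s_1)$ and $\sigma_t^2=g(s_t)-g(s_{t-1})$ for $t\ge2$. Let $Z,Z_1,Z_2,\dots$ be independent standard normal variables and let $W_t=\sum_{j\le t}\sigma_jZ_j$. For a function $X$ of $Z_1,\dots,Z_T$, put $\mathcal E_t(X)=\mathbb E\,\mathrm{Var}(X\mid Z_1,\dots,Z_{t-1})$. Define

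$$V(s)=\max\big\{\mathbb E[XW_T]:\ |X|\le\epsilon,\ \ \mathcal E_t(X)\le s_t\ \text{for all }t\big\},\qquad V_T=\max_{s\in\mathcal S_T}V(s).\tag{3}$$

Here $X$ represents one pixel of the AE, and $s_t$ is the variance still undecided before iteration $t$. Committing early makes $s_t$ small, which makes the next gradient more informative.

Fix an optimal schedule, and let $\lambda_t/2$ be the Lagrange multiplier of the $t$-th constraint. Put $\Lambda_t=\lambda_1+\dots+\lambda_t$. Define functions backwards in $t$ by

$$\phi_T(y)=\mathrm{Clip}(y/\Lambda_T),\qquad \phi_{t-1}(y)=\mathbb E\,\phi_t\big(y+\lambda_t\phi_{t-1}(y)+\sigma_tZ\big).\tag{4}$$

Starting from $Y_0=X_0=0$, set

$$Y_t=Y_{t-1}+\lambda_tX_{t-1}+\sigma_tZ_t,\quad X_t=\phi_t(Y_t),\quad D_t=\phi_t'(Y_t),\quad b_t=\mathbb ED_t,\tag{5}$$

and $b_{T+1}=0$. Lemmas 6 and 7 show that all these objects are well defined. None depends on $d$.

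> **Algorithm 1: DSHB**
>
> **Input:** the surrogate $J$, an optimal schedule $s$, a sample size $m$, and finitely many $c_j\in\mathbb R$, $\tau_j\ge0$ such that $\sum_jc_je^{-\omega\tau_j/2}$ approximates $\rho(\omega)$.
>
> 1. Set $x_{-1}=x_0=0$, $\ \alpha_t=1/\Lambda_t$ and $\Pi_t(z)=\phi_t(z/\alpha_t)$. Set $\beta_1=0$ and $\beta_t=\alpha_t|g'(s_{t-1})|\,b_t$ for $t\ge2$.
> 2. For $t=1,\dots,T$, draw fresh independent $\zeta_1,\dots,\zeta_m$ uniformly from $\{|\zeta|=1\}$ and compute
> $$\hat G_t=\frac1m\sum_{l=1}^m\sum_jc_j\,\nabla J\big(x_{t-1}+\sqrt{s_t+\tau_j}\,\zeta_l\big),$$
> $$x_t=\Pi_t\big(x_{t-1}+\alpha_t\hat G_t+\beta_t(x_{t-1}-x_{t-2})\big).$$
>
> **Output:** $x^{adv}=x_T$.

We run DSHB with any batch size that tends to infinity, however slowly, and choose $m,c_j,\tau_j$ as in Lemma 9. The proofs are in the Supplementary Material.

**Theorem 3.** *Let Assumptions 1 and 2 hold. Fix $T\ge1$ and let $B=o(d)$.*

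*(i) **Decay.** Every optimal schedule gives*
$$\alpha_1>\alpha_2>\dots>\alpha_T>0,\qquad \epsilon^2>s_1>\dots>s_T>0,$$
*and $\beta_t>0$ for $t\ge2$. Each $\Pi_t$ is odd, nondecreasing and 1-Lipschitz with values in $[-\epsilon,\epsilon]$, and $\Pi_T=\mathrm{Clip}$.*

*(ii) **Optimality.** DSHB has $\mathrm{Gain}=V_T+o_P(1)$. Every $(T,B)$-attack has $\mathrm{Gain}\le V_T+o_P(1)$.*

*(iii) **Necessity.** For each $\eta>0$ there are $\delta>0$ and finitely many optimal schedules such that the following holds for every $(T,B)$-attack. With probability tending to one, either $\mathrm{Gain}\le V_T-\delta$, or $|x^{adv}-x_T|\le\eta$, where $x_T$ is the output of DSHB on the same surrogate with one of these schedules.*

*(iv) **Sign steps are suboptimal.** For each $q$ there is $\delta>0$ such that every $q$-valued $(T,B)$-attack has $\mathrm{Gain}\le V_T-\delta$ with probability tending to one.*

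**Theorem 4.** *Let Assumptions 1 and 2 hold. Then $0<V_1<V_2<\cdots$, the limit $V_\infty$ is finite, and*

$$V_T\ge\Big(1-\frac\kappa T\Big)V_\infty,\qquad\kappa=\frac{g(0)}{g(\epsilon^2)}-1 .$$

*Every attack with $TB=o(d)$ has $\mathrm{Gain}\le V_\infty+o_P(1)$, even if $T$ grows with $d$.*

Several remarks follow.

- **Why the steps decay.** The inverse step-size is a running sum of Lagrange multipliers. Each iteration adds one constraint to (3), and we prove that every multiplier is strictly positive.

- **The form in which MDCS is right.** The effective step-size of coordinate $i$ is $\partial x_{t,i}/\partial\hat G_{t,i}$. Its counterpart in the process (5) is $D_t$, which satisfies
$$\mathbb E[D_{t+1}\mid Z_1,\dots,Z_t]=\frac{D_t}{1+\lambda_{t+1}D_t}.\tag{6}$$
So the optimal coordinate-wise step-sizes decrease strictly in conditional mean.

- **Success rates.** Suppose that an attack succeeds when its gain exceeds a margin $a$. For $V_T-\delta<a<V_T$, the success rate of DSHB tends to 100%, while that of every 3-valued attack with $T$ iterations tends to 0%.

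- **Scope.** The results are asymptotic, assume that $K$ is known, and concern the Gaussian model rather than trained networks. The gap $\delta$ depends on $T$ and on the model. We do not claim that the optimal schedule is unique.

## 4. Examples

### 4.1 Attack Stability

The model contains the kind of instability reported in [1]. It appears whenever the shared part of the two losses is close enough to linear.

**Proposition 5.** *Let $\tilde J=F$ and $J=F+N$, where $F$ and $N$ are independent centered Gaussian fields. Let $F$ have covariance $d\,\omega_0^{-1}e^{-\omega_0|x-y|^2/2}$. Let $N$ have covariance $d\int e^{-\omega|x-y|^2/2}\mu_N(d\omega)$, where $\mu_N$ is finite and $0<\int\omega^{1+\gamma}d\mu_N<\infty$. There is $c>0$ such that, for all small $\omega_0>0$ and with probability tending to one, the gain of I-FGSM with $T=2$ is at least $c$ below the gain of FGSM.*

For the same pairs, Theorem 4 gives $V_2>V_1$. The second iteration thus carries useful information, and the update rule of I-FGSM causes the loss.

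### 4.2 Neighborhood Sampling

Suppose that $\rho(\omega)=e^{-\omega\tau/2}$, so that the two models agree less at higher frequencies. Then $\hat G_t$ is a plain average of gradients at distance $\sqrt{s_t+\tau}$ from the iterate, much like the smoothed gradient of [9]. The squared radius has two parts: $\tau$ measures the mismatch between the models, and $s_t$ is the squared distance from the iterate to the final AE. The radius shrinks at every iteration.

### 4.3 A Single Iteration

For $T=1$, DSHB outputs $\mathrm{Clip}(\alpha_1\hat G_1)$. By Lemma 7,

$$\alpha_1^{-2}=|g'(s_1)|\ \mathbb P(\alpha_1\sigma_1|Z|<\epsilon).$$

A sign step corresponds to $\alpha_1=\infty$. It is recovered as $g'\to0$, which is the linear regime that motivated FGSM [2].

## 5. Conclusion

On stationary isotropic Gaussian landscapes, the best transfer attack for each iteration budget is a heavy-ball method with strictly decaying steps. Any attack that does as well must reproduce the output of such a method, and no sign-based attack can. This proves a precise form of the thesis of [1] for the target loss. How closely trained networks follow the model is an empirical question that we have not tested.

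---

# Supplementary Material

Below, $c$ and $C$ are positive constants that do not depend on $d$ and may change from line to line.

## 6. Analysis of the Step-sizes

The functionals $\mathcal E_t$ are convex and continuous on $L^2$, and $\{|X|\le\epsilon\}$ is weakly compact. Hence the maximum defining $V(s)$ is attained and $V$ is upper semicontinuous. The optimal schedules therefore form a nonempty compact set.

For $\lambda\in[0,\infty)^T$ define the continuous function

$$L(s,\lambda)=\max_{|X|\le\epsilon}\Big\{\mathbb E[XW_T]+\tfrac12\sum_t\lambda_t\big(s_t-\mathcal E_t(X)\big)\Big\}.\tag{7}$$

If $s_T>0$, then $X=0$ is strictly feasible, so Lagrange duality gives $V(s)=\min_\lambda L(s,\lambda)$. We call a minimizer a *multiplier*. For any multiplier, every solution of (3) attains (7) and satisfies complementary slackness.

Define

$$\Psi_T(y)=\max_{|v|\le\epsilon}\big\{vy-\tfrac12\Lambda_Tv^2\big\},\qquad
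\Psi_{t-1}(y)=\max_{|v|\le\epsilon}\big\{\mathbb E\Psi_t(y+\lambda_tv+\sigma_tZ)-\tfrac12\lambda_tv^2\big\}.\tag{8}$$

Each $\Psi_t$ is $\epsilon$-Lipschitz. Take any $v_1,\dots,v_{T+1}\in[-\epsilon,\epsilon]$ and $w_1,\dots,w_T\in\mathbb R$, and put $y_t=\sum_{j\le t}(w_j+\lambda_jv_j)$. Let $R_t\ge0$ be the amount by which $v_t$ falls short of the maximum defining $\Psi_{t-1}(y_{t-1})$. Let

$$\ell_t=\Psi_t(y_t)-\mathbb E_Z\Psi_t(y_{t-1}+\lambda_tv_t+\sigma_tZ).$$

Expanding the squares and telescoping gives

$$v_{T+1}\sum_{t\le T}w_t-\tfrac12\sum_{t\le T}\lambda_t(v_{T+1}-v_t)^2=\Psi_0(0)+\sum_{t\le T}\ell_t-\sum_{t\le T+1}R_t.\tag{9}$$

Now let $w_t=\sigma_tZ_t$ and $v_{T+1}=X$, and let $v_t$ be a function of $Z_1,\dots,Z_{t-1}$. Then $\mathbb E\ell_t=0$, and $\mathcal E_t(X)$ is the minimum of $\mathbb E(X-v_t)^2$ over such $v_t$. Choosing the $v_t$ successively so that every $R_t$ vanishes, we obtain

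$$L(s,\lambda)=\Psi_0(0)+\tfrac12\sum_t\lambda_ts_t.\tag{10}$$

**Lemma 6.** *Suppose that all $\sigma_t>0$ and that $\Lambda_T>0$.*

*(a) Equation (4) defines unique functions $\phi_t$. They are odd, nondecreasing, Lipschitz and bounded by $\epsilon$. Also $\Lambda_t\phi_t'\le1$, and $\phi_t'>0$ for $t<T$.*

*(b) The maximum defining $\Psi_t(y)$ is attained at $\phi_t(y)$. The maximized function is strongly concave, uniformly in $y$, if $t=T$ or $\lambda_{t+1}>0$.*

*(c) The process $X_t$ is a martingale, and $X_T$ is the unique maximizer in (7). Equation (6) holds, and $\mathbb E[X_kZ_t]=\sigma_tb_t>0$ for $k\ge t$.*

*Proof.* We prove (a), (b) and $\Psi_t'=\phi_t$ by backward induction. They are clear for $t=T$.

Given them at $t$, put $\bar\phi(z)=\mathbb E\phi_t(z+\sigma_tZ)$. Since $\phi_t'$ is nonnegative, integrable and not zero, $\bar\phi'$ is positive and continuous and vanishes at infinity. Integrability also gives $\Lambda_t\bar\phi'<1$ at every point. Hence $\Lambda_t\sup\bar\phi'<1$.

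It follows that $v\mapsto\bar\phi(y+\lambda_tv)$ is a contraction. Its fixed point is $\phi_{t-1}(y)$, which is odd in $y$ and bounded by $\epsilon$. The function maximized in (8) has derivative $\lambda_t(\bar\phi(y+\lambda_tv)-v)$ and second derivative at most $-\lambda_t(1-\lambda_t\sup\bar\phi')$. This proves (b), and the envelope theorem gives $\Psi_{t-1}'=\phi_{t-1}$. Implicit differentiation yields

$$\frac1{\phi_{t-1}'(y)}=\frac1{\bar\phi'(y+\lambda_t\phi_{t-1}(y))}-\lambda_t\ \ge\ \frac1{\sup\bar\phi'}-\lambda_t\ >\ \Lambda_{t-1},$$

where $\Lambda_0=0$. This completes the induction, and the equality gives (6).

The martingale property is (4). By (9), a maximizer of (7), together with its conditional means $v_t$, has all $R_t=0$. By (b), this forces $\lambda_tv_t=\lambda_tX_{t-1}$ for each $t$ in turn, and then $X=X_T$. Finally, Gaussian integration by parts gives $\mathbb E[X_kZ_t]=\mathbb E[X_tZ_t]=\sigma_tb_t$. ∎

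**Lemma 7.** *Put $V_0=0$. For every $T\ge1$ we have $V_T>V_{T-1}$. Every optimal schedule satisfies $\epsilon^2>s_1>\dots>s_T>0$ and has a unique multiplier. Moreover,*

$$\lambda_t=|g'(s_t)|\,(b_t-b_{t+1})>0,\qquad \mathbb E(X_T-X_{t-1})^2=s_t,\qquad V_T=\sum_t\sigma_t^2b_t.\tag{11}$$

*Proof.* The choice $s_1=\epsilon^2$, $X=\epsilon\,\mathrm{sign}Z_1$ gives $V_1>0$. Assume that $V_T>V_{T-1}$, and let $(s,X)$ be optimal for $T$. We prove the remaining claims for $T$, and then that $V_{T+1}>V_T$.

*Step 1: no iteration is wasted.* If $s_T=0$, then $X$ does not depend on $Z_T$. If $s_t=s_{t-1}$, then $\sigma_t=0$, and averaging $X$ over $Z_t$ keeps the objective and increases no $\mathcal E_j$. In either case one index can be deleted, which gives $V_T\le V_{T-1}$. So $s_1>\dots>s_T>0$.

*Step 2: zero is not a multiplier.* Otherwise $X=\epsilon\,\mathrm{sign}W_T$. For small $h>0$, let $X^h=X\,\mathbf 1\{|W_T|>h\}$. Then

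$$\mathbb E(X^h)^2\le\epsilon^2-2ch,\qquad \mathbb E[X^hW_T]\ge V_T-Ch^2 .$$

Given $Z_1,\dots,Z_{T-1}$, the density of $W_T$ is Lipschitz with a deterministic constant. Since $X^h-X$ is an odd function of $W_T$ supported on $[-h,h]$, its conditional mean is $O(h^2)$. Therefore $\mathcal E_t(X^h)\le s_t-ch$ for all $t$.

We may now lower $s_T$ by $ch$, which raises $\sigma_T$ by an amount of order $h$. Since $\mathbb E[X^hZ_T]\to\mathbb E[XZ_T]>0$, the objective then exceeds $V_T$ for small $h$. This is a contradiction.

*Step 3: the multiplier is unique.* Lemma 6 now applies to any multiplier. It gives $V_T=\sum_t\sigma_t^2b_t$ and

$$X=\mathrm{Clip}\Big(\big(W_T+\textstyle\sum_t\lambda_tX_{t-1}\big)/\Lambda_T\Big),\qquad X_t=\mathbb E[X\mid Z_1,\dots,Z_t].$$

As a function of $Z_T$, the variable $X$ determines $\Lambda_T$ and then $\sum_t\lambda_tX_{t-1}$. The variables $X_1,\dots,X_{T-1}$ have nonzero orthogonal increments, so they are linearly independent. This determines $\lambda_2,\dots,\lambda_T$, and hence $\lambda_1$.

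*Step 4: all multipliers are positive.* Obtain a schedule $s'$ by adding a small number $h$ to $s_t$, and let $\lambda'$ be a multiplier for $s'$. Taking $X=0$ in (7) shows that $\lambda'$ stays bounded as $h\to0$. Any limit point $\lambda''$ has $L(s,\lambda'')\le V_T$, so $\lambda'\to\lambda$ by Step 3. Using $X$ in (7), we get

$$V_T\ge L(s',\lambda')\ge\sum_j\sigma_j'\sigma_jb_j+\tfrac12\lambda_t'h=V_T+\tfrac h2\big(g'(s_t)(b_t-b_{t+1})+\lambda_t\big)+o(h).$$

Negative $h$ is always allowed, so $\lambda_t\ge|g'(s_t)|(b_t-b_{t+1})$. In particular $\lambda_T>0$. If $\lambda_{t+1}>0$, then (6) gives $b_t>b_{t+1}$, and so $\lambda_t>0$. Thus all multipliers are positive, and $\mathcal E_t(X)=s_t$ by complementary slackness.

It follows that $s_1=\mathbb EX^2<\epsilon^2$. Positive $h$ is therefore allowed for every $t$, which gives the equality for $\lambda_t$ in (11).

*Step 5: one more iteration helps.* The event $A=\{|X|\le\epsilon/2\}$ has positive probability. Take $s_{T+1}=s_T/2$ and

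$$X'=(1-h^2/s_T)\big(X+h\,\mathbf 1_A\,\mathrm{sign}Z_{T+1}\big).$$

For small $h>0$ we have $|X'|\le\epsilon$ and $\mathcal E_{T+1}(X')\le h^2\le s_{T+1}$. For $t\le T$ we have $\mathcal E_t(X')\le(1-h^2/s_T)^2(s_t+h^2)\le s_t$. The objective is at least $V_T+ch-Ch^2>V_T$. ∎

*Proof of Theorem 3(i).* Combine Lemma 7 with Lemma 6(a) and (c). ∎

## 7. Analysis of DSHB

For functions $a$ with $\int a^2(1+\omega^{1+\gamma})\,d\mu<\infty$, define real Gaussian fields

$$F_a(x)=\sqrt d\int a(\omega)\,e^{i\langle k,x\rangle}\,\mathcal W(d\omega,dk),$$

where $\mathcal W$ is a Hermitian white noise with control measure $\mu(d\omega)\,\mathcal N(0,\omega I/d)(dk)$. Then

$$\mathbb E F_a(x)F_{a'}(y)=d\int aa'\,e^{-\omega|x-y|^2/2}\,d\mu .$$

We may therefore realize the pair as $J=F_1$ and $\tilde J=F_\rho+J^\perp$, where $J^\perp$ is independent of $\mathcal W$ and has Schoenberg measure $M_{22}-\rho^2\mu$. Put

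$$U_s=F_{\rho e^{-\omega s/2}},\qquad s\ge0 .$$

Differentiating the covariance, with $\tau=(|x-y|^2+s+s')/2$, gives

$$\mathbb E[U_s(x)\nabla U_{s'}(y)]=g(\tau)(x-y),\qquad
\mathbb E[\nabla U_s(x)\nabla U_{s'}(y)^\top]=g(\tau)I+g'(\tau)\frac{(x-y)(x-y)^\top}d.\tag{12}$$

We use three standard facts.

- *Dudley's bound* [25]. The expected supremum of a centered Gaussian process is at most $C\int_0^\infty\sqrt{\log\mathcal N(u)}\,du$, where $\mathcal N(u)$ is the covering number in its canonical metric.
- *Gaussian concentration* [25]. An $l$-Lipschitz function of a standard Gaussian vector is sub-Gaussian with variance proxy $l^2$. In particular, the variance of a Gaussian supremum is at most the largest variance of the process.
- *Adaptive conditioning* (see [16]). Suppose each observation site is a function of earlier observations and an independent seed. Then the conditional law of the fields is the one obtained by treating the sites as deterministic. This follows by conditioning on one observation at a time.

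**Lemma 8.** *Let $H$ be a centered Gaussian field with covariance $d\int e^{i\langle k,x-y\rangle}\nu(dk)$, where $\nu$ is rotation invariant. Put $[H]^2=\int(1+\|k\|^{2+2\gamma})\,d\nu$. For $x,y$ ranging over a ball $\{|x|\le r_0\}$ and $h\le1$,*

$$\mathbb E\sup_x|\nabla H(x)|\le C[H],\qquad \mathbb E\sup_{|x-y|\le h}|\nabla H(x)-\nabla H(y)|\le C[H]\,h^{\gamma/2},$$

*where $C=C(r_0,\gamma)$. Both suprema have variance at most $C[H]^2/d$.*

*Proof.* Rotation invariance gives $\mathbb E\langle\nabla H(x),u\rangle^2\le[H]^2\|u\|^2$. For $\|u\|=1$ it also gives

$$\mathbb E\langle\nabla H(x)-\nabla H(y),u\rangle^2\le4d\int\langle k,u\rangle^2\,|\langle k,x-y\rangle|^{2\gamma}\,d\nu\le C[H]^2|x-y|^{2\gamma}.$$

Normalize $[H]=1$. The processes indexed by $(x,u)$ and $(x,y,u)$ have canonical diameters $O(1)$ and $O(h^\gamma)$. Their metric entropy at scale $\varepsilon$ is at most $Cd\log(C/\varepsilon)$. Apply Dudley's bound and Gaussian concentration, and divide by $\sqrt d$. ∎

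The norms $[J]$, $[\tilde J]$ and $[U_s]$ are bounded uniformly in $d$. So on fixed balls, $\tilde J/d$ and $U_0/d$ are $O_P(1)$-Lipschitz for $|\cdot|$. Integrating the first bound for $\partial_sU_s$ also gives, for $s^*>0$ and small $r$,

$$\sup_{|s-s^*|\le r}\ \sup_{|x|\le\epsilon}|\nabla U_s(x)-\nabla U_{s^*}(x)|\le Cr+o_P(1).\tag{13}$$

**Lemma 9.** *If the batch size tends to infinity, then $m,c_j,\tau_j$ can be chosen so that $|\hat G_t-\nabla U_{s_t}(x_{t-1})|=o_P(1)$ for every $t\le T$.*

*Proof.* Polynomials in $e^{-\omega/2}$ are dense in $L^2((1+\omega^{1+\gamma})\mu)$ by the Weierstrass theorem. Choose $\tilde\rho=\sum_jc_je^{-\omega\tau_j/2}$ within $\eta$ of $\rho$ in this space.

Write $s=s_t$. The mean of $\hat G_t$ over the fresh samples is $\nabla\tilde U(x_{t-1})$, where $\tilde U(x)=\sum_jc_j\mathbb E_\zeta J(x+\sqrt{s+\tau_j}\,\zeta)$. The field $\tilde U-U_s$ is a white-noise integral with multiplier

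$$\sum_jc_j\,\mathbb E_\zeta e^{i\sqrt{s+\tau_j}\,\langle k,\zeta\rangle}-\rho(\omega)e^{-\omega s/2}.$$

For fixed $\omega$ we have $\|k\|^2\to\omega$ in every $L^p$, and $\langle k,\zeta\rangle$ is asymptotically $\mathcal N(0,\omega)$. The multiplier thus tends to $(\tilde\rho-\rho)e^{-\omega s/2}$. Dominated convergence gives $\limsup_d[\tilde U-U_s]\le\eta$. By Lemma 8, the bias is at most $C\eta+o_P(1)$ uniformly on $\mathbf Q$.

Given $J$ and $x_{t-1}$, the sampling error has mean square at most $m^{-1}(\sum_j|c_j|)^2\sup|\nabla J|^2$, with the supremum taken over a fixed ball. For large fixed $m$ and all large $d$, this error is at most $\eta$ with probability at least $1-\eta$. Now let $\eta\to0$ slowly enough with $d$. ∎

By *exact DSHB* we mean Algorithm 1 with $\hat G_t$ replaced by $G_t=\nabla U_{s_t}(x_{t-1})$. Write $u\simeq u'$ for $|u-u'|=o_P(1)$. By Lemmas 8 and 9 and induction on $t$, the iterates of DSHB and exact DSHB agree up to $\simeq$. Their gains therefore differ by $o_P(1)$.

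Define the scalar variables

$$\Gamma_t=W_t+\sum_{j<t}g'(s_j)\big(b_j-\mathbf 1_{j+1<t}\,b_{j+1}\big)(X_{t-1}-X_{j-1}).\tag{14}$$

For vectors $z=(z_1,\dots,z_T)$, let $X_t(z)$, $W_t(z)$ and $\Gamma_t(z)$ denote these functions of $Z_1,\dots,Z_T$ evaluated coordinate-wise.

**Lemma 10.** *There are independent $z_1,\dots,z_T\sim\mathcal N(0,I)$ such that exact DSHB satisfies $G_t\simeq\Gamma_t(z)$ and $x_t\simeq X_t(z)$. Its gain is $V_T+o_P(1)$.*

*Proof.* Put $X_{-1}=0$. Substituting (11) into (14), and using $Y_t=W_t+\sum_{j\le t}\lambda_jX_{j-1}$, gives

$$X_{t-1}+\alpha_t\Gamma_t+\beta_t(X_{t-1}-X_{t-2})=\alpha_tY_t.\tag{15}$$

Since $\Pi_t(\alpha_tY_t)=X_t$, it suffices to prove the claim for $G_t$, assuming both claims at earlier times.

For $i,j\le t$, put $\Delta_{ij}=x_{i-1}-x_{j-1}$. By the law of large numbers, the martingale property and (11), $|\Delta_{ij}|^2\to|s_i-s_j|$. With the sites frozen, (12) shows that $G_i$ and $G_j$ have covariance

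$$C_{ij}=g(s_{i\wedge j})I+g'(s_{i\wedge j})\Delta_{ij}\Delta_{ij}^\top/d+o_P(1)$$

in operator norm, where $i\wedge j=\min(i,j)$.

*The block matrix $(C_{ij})$ has an inverse of norm $O_P(1)$.* Rotate the points $x_j/\sqrt d$, $j<t$, into the first $T-1$ coordinates. The matrix has the same set of eigenvalues as its analogue in $\mathbb R^T$, and these depend continuously on the Gram matrix of the points. The limiting points $p_j$ are distinct. The limiting quadratic form at $(u_j)$ is

$$\int\rho^2\ \mathbb E_{k\sim\mathcal N(0,\omega I_T)}\Big|\sum_je^{-\omega s_j/2}e^{i\langle k,p_{j-1}\rangle}\langle k,u_j\rangle\Big|^2d\mu .$$

It is positive unless all $u_j=0$, because distinct exponentials are linearly independent over the polynomials.

*The conditional mean.* For $j<t$ put $a_j=z_j/\sigma_j-\mathbf 1_{j+1<t}\,z_{j+1}/\sigma_{j+1}$. Summation by parts and Lemma 6(c) give

$$\sum_{j<t}g(s_{i\wedge j})a_j=W_{i\wedge(t-1)}(z),\qquad \frac{\langle\Delta_{ij},a_j\rangle}d\to\mathbf 1_{j<i}\,b_j-\mathbf 1_{j+1<i}\,b_{j+1}.$$

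Therefore

$$\sum_{j<t}C_{ij}a_j\simeq\Gamma_i(z)\simeq G_i\quad(i<t),\qquad \sum_{j<t}C_{tj}a_j\simeq(\Gamma_t-\sigma_tZ_t)(z).$$

The last expression involves only $z_1,\dots,z_{t-1}$. By the first relation and the bounded inverse, the $a_j$ solve the Gaussian regression equations up to $\simeq$. The second relation then identifies the conditional mean of $G_t$.

*The conditional covariance.* This matrix $\Sigma$ has bounded norm. On the orthogonal complement of the iterates it is a scalar. That scalar tends to the Schur complement in $(g(s_{i\wedge j}))_{i,j\le t}$, which is $\sigma_t^2$. Write $G_t$ as its conditional mean plus $\Sigma^{1/2}z_t$, where $z_t$ is standard normal and independent of the past. Then $\Sigma^{1/2}z_t\simeq\sigma_tz_t$, so $G_t\simeq\Gamma_t(z)$.

*The gain.* Define $a_j$ as above with $t=T+1$. We have $|x_T-x_{j-1}|^2\to s_j$. By (12), the conditional mean of $\tilde J(x_T)/d$ given $G_1,\dots,G_T$ is

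$$\sum_jg(s_j)\frac{\langle x_T-x_{j-1},a_j\rangle}d+o_P(1)=\sum_jg(s_j)(b_j-b_{j+1})+o_P(1)=V_T+o_P(1).$$

The conditional variance of $\tilde J(x_T)/d$ and the variance of $\tilde J(0)/d$ are both $O(1/d)$. ∎

This proves the first statement of Theorem 3(ii).

## 8. Optimality and Necessity

We give the attack more information than it asks for: the fields $J$ and $U_s$, for all $s$, and their gradients, on the whole span of its queries. Conditional expectations then take a simple form.

**Lemma 11.** *Let $E$ be a fixed subspace with orthogonal projection $P$, and condition on this information on $E$. Put $v=Px$ and $s'=s+|x-v|^2$. The conditional mean of $U_s(x)$ is*

$$U_{s'}(v)+\langle\nabla U_{s'}(v),x-v\rangle,\tag{16}$$

*and its conditional variance is at most $\mathrm{Var}\,U_s(0)-\mathrm{Var}\,U_{s'}(0)$. If $P'$ projects onto a subspace orthogonal to $E$ and to $x$, then $P'\nabla U_s(x)$ has conditional law*

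$$\mathcal N\big(P'\nabla U_{s'}(v),\ (g(s)-g(s'))P'\big).$$

*Proof.* Put $\chi=\omega\langle x-v,y-v\rangle/d$. The covariances of $F_a(y)$ with $U_s(x)$ and with (16) are, respectively,

$$d\int a\rho\,e^{-\omega(s'+|v-y|^2)/2}\,e^{\chi}\,d\mu,\qquad d\int a\rho\,e^{-\omega(s'+|v-y|^2)/2}\,(1+\chi)\,d\mu .$$

For $y\in E$ we have $\chi=0$, so these agree together with their gradients in $y$. Thus $U_s(x)$ minus (16) is independent of the information, while (16) is determined by it. The two terms of (16) are uncorrelated, which gives the variance bound.

Now differentiate (16) in a direction orthogonal to $E$ and $x$. Neither $v$ nor $s'$ changes to first order, which gives the conditional mean of the gradient. The conditional covariance follows from $\mathrm{Cov}\,\nabla U_s(x)=g(s)I$. ∎

*Proof of the upper bound in Theorem 3(ii).* In this proof $T$ may depend on $d$, provided $n=TB=o(d)$.

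*Step 1: a net for the output.* Let $E_t$ be the span of the first $t$ batches, enlarged if necessary so that the spaces are nested and $\dim E_t=tB$. Let $E_{T+1}\supset E_T$ have dimension $n+1$ and contain $x^{adv}$. Write $P_t$ for the projection onto $E_t$.

Let $\mathcal G_0$ be generated by the seed, and let $\mathcal G_t$ also contain the information on $E_t$. Choose an orthonormal basis $e_1,\dots,e_{n+1}$ whose first $\dim E_t$ vectors span $E_t$ and are $\mathcal G_{t-1}$-measurable.

Let $\Theta$ be a deterministic $(n/d)$-net of the Euclidean ball of radius $\epsilon$ in $\mathbb R^{n+1}$, consisting of points of the ball with nonzero last coordinate. We can take $\#\Theta\le(Cd/n)^{n+1}=e^{o(d)}$. For $\theta\in\Theta$ and $t\le T+1$, put

$$v_t=\sqrt d\sum_{j\le\dim E_t}\theta_je_j,\qquad s_t=|v_{T+1}-v_t|^2 .$$

The vector $v_t$ is $\mathcal G_{t-1}$-measurable. The schedule $s(\theta)=(s_1,\dots,s_T)$ is deterministic and has $s_T>0$. For some random $\hat\theta\in\Theta$ we have $|v_{T+1}-x^{adv}|\le n/d$.

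Call a $\theta$-dependent quantity *negligible* if, for each $\eta>0$ and large $d$, its size exceeds $\eta$ with probability at most $e^{-c(\eta)d}$, uniformly in $\theta$. By a union bound, a negligible quantity is $o_P(1)$ at $\hat\theta$.

*Step 2: linearization.* Fix $\theta$. Put $A_t=U_{s_t}(v_t)$ and $h_t=P_t^\perp\nabla U_{s_t}(v_t)$, with $A_0=0$ and $h_0=0$. Define

$$r_t=A_t-A_{t-1}-\langle h_{t-1},v_t\rangle,\qquad \xi_t=h_t-P_t^\perp h_{t-1}.$$

Since $v_t=P_tv_{T+1}$, the quantity $A_t+\langle h_t,v_{T+1}\rangle$ has increments $r_t+\langle\xi_t,v_{T+1}\rangle$. Hence

$$U_0(v_{T+1})=\sum_{t\le T+1}r_t+\Big\langle\sum_{t\le T}\xi_t,\ v_{T+1}\Big\rangle .$$

By Lemma 11, and directly when $t=1$, both $r_t$ and $\xi_t$ are centered Gaussian given $\mathcal G_{t-1}$. The variance bounds for the $r_t$ telescope to $O(d)$, so $\sum_tr_t/d$ is negligible. The conditional covariance of $\xi_t$ is $\sigma_t^2P_t^\perp$.

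Take independent standard normal vectors $z_t'$, adjoin $z_t'$ to $\mathcal G_t$, and put $w_t=\xi_t+\sigma_tP_tz_t'$. Given the past, $w_t\sim\mathcal N(0,\sigma_t^2I)$. Given the subspaces, $\sum_t(w_t-\xi_t)$ is Gaussian with rank at most $n$ and covariance at most $g(0)I$, so it is negligible. The excess of $|\sum_tw_t|$ over $\sqrt{g(0)}$ is also negligible.

Let $\bar v_t=\mathrm{Clip}(v_t)$. At $\hat\theta$ we have $|\bar v_{T+1}-v_{T+1}|\le n/d$. By independence, $J^\perp(x^{adv})=O_P(\sqrt d)$. Together with Lemma 8, this gives at $\hat\theta$

$$\mathrm{Gain}=\frac1d\Big\langle\sum_{t\le T}w_t,\ \bar v_{T+1}\Big\rangle+o_P(1).\tag{17}$$

*Step 3: duality.* Since clipping is nonexpansive, $|\bar v_{T+1}-\bar v_t|^2\le s_t$. Fix a multiplier $\lambda$ for $s(\theta)$. Apply (9) to each coordinate $i$ of $(\bar v_t,w_t)$, average over $i$, and use (10):

$$\frac1d\Big\langle\sum_tw_t,\ \bar v_{T+1}\Big\rangle\le V(s(\theta))+\frac1d\sum_{t,i}\ell_{t,i}-\frac1d\sum_{t,i}R_{t,i}.\tag{18}$$

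Given the past, $\sum_i\ell_{t,i}$ is a centered $\epsilon\sqrt d$-Lipschitz function of $w_t$. So $\sum_{t,i}\ell_{t,i}$ is sub-Gaussian with variance proxy $\epsilon^2d\sum_t\sigma_t^2\le\epsilon^2d\,g(0)$. The middle term of (18) is therefore negligible, and

$$\mathrm{Gain}\le V(s(\hat\theta))+o_P(1)\le V_T+o_P(1).\tag{19}$$

None of the constants depends on $T$. ∎

*Proof of Theorem 3(iii).* Fix $T$ and an optimal schedule $s^*$. From now on $\lambda_t,\Psi_t,\phi_t,X_t,W_t,\Gamma_t$ and $\sigma_t^*$ belong to $s^*$. Let $x_t,G_t,z_t$ be the vectors of Lemma 10 for $s^*$. For small $r>0$, consider the event

$$\mathcal A_r=\big\{\|s(\hat\theta)-s^*\|_\infty<r,\ \ \mathrm{Gain}\ge V_T-r\big\}.$$

Write $u\approx u'$ if, on $\mathcal A_r$ and at $\theta=\hat\theta$, we have $|u-u'|\le\psi(r)+o_P(1)$. Here $\psi$ does not depend on the attack, and $\psi(r)\to0$ as $r\to0$. We show that $x^{adv}\approx x_T$.

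*Step 1: the attack follows the scalar process.* For $\theta$ with $\|s(\theta)-s^*\|_\infty<r$, put $z_t^\theta=w_t/\sigma_t$. This vector is standard normal given the past. Repeat the derivation of (18) with $\sigma_t^*z_t^\theta$ in place of $w_t$ and with the multiplier of $s^*$. These changes cost $O(r)$, so (17) gives

$$\mathrm{Gain}\le V_T+Cr-\frac1d\sum_{t,i}R_{t,i}+o_P(1).$$

All multipliers are positive, so Lemma 6(b) gives $R_{t,i}\ge c\,(\bar v_{t,i}-\phi_{t-1}(y_{t-1,i}))^2$. Hence $\bar v_t\approx\phi_{t-1}(y_{t-1})$. The $\phi_t$ are Lipschitz, so induction gives $\bar v_t\approx X_{t-1}(z^\theta)$ for $t\le T+1$.

By Hoeffding's inequality and (11), the difference $|X_T(z^\theta)-X_{t-1}(z^\theta)|^2-s_t^*$ is negligible. Thus $|\bar v_{T+1}-\bar v_t|^2\approx s_t^*$. We also have $|\bar v_{T+1}-v_t|^2\approx s_t^*$. Since Clip is the projection onto a convex set,

$$|v_t-\bar v_t|^2\le|\bar v_{T+1}-v_t|^2-|\bar v_{T+1}-\bar v_t|^2\approx0 .$$

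Therefore

$$v_t\approx X_{t-1}(z^\theta)\quad(t\le T),\qquad x^{adv}\approx X_T(z^\theta).\tag{20}$$

*Step 2: it is driven by the same Gaussian vectors as DSHB.* Suppose that $z_j^\theta\approx z_j$ for all $j<t$. By (20) and Lemma 10, $v_j\approx x_{j-1}$ for $j\le t$. Lemma 8 and (13) then give $\nabla U_{s_j}(v_j)\approx G_j\approx\Gamma_j(z)$.

By (14), $\Gamma_j(z)-W_j(z)$ is a fixed linear combination of $X_0(z),\dots,X_{j-1}(z)$. These vectors are close to $v_1,\dots,v_j$, which lie in $E_j$. Hence $h_j\approx P_j^\perp W_j(z)$ for $j\le t$, and

$$\sigma_t^*z_t^\theta\approx\xi_t=h_t-P_t^\perp h_{t-1}\approx\sigma_t^*P_t^\perp z_t .$$

Both $|z_t^\theta|$ and $|z_t|$ are $1+o_P(1)$. The Pythagorean theorem now gives $P_tz_t\approx0$, so $z_t^\theta\approx z_t$. By induction and (20), $x^{adv}\approx X_T(z)\approx x_T$.

*Step 3: compactness.* For each optimal $s^*$, choose $r$ so small that the final error $\psi(r)$ is below $\eta/2$. Finitely many of these open neighborhoods cover the optimal schedules. Outside their union, upper semicontinuity gives $V\le V_T-2\delta$ for some $\delta>0$. We may take $\delta$ smaller than each of the finitely many radii.

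By (19), with probability tending to one, $\mathrm{Gain}>V_T-\delta$ implies that one of the corresponding events $\mathcal A_r$ occurs. Since DSHB and exact DSHB agree up to $o_P(1)$, the claim follows. ∎

*Proof of Theorem 3(iv).* Fix $s^*$ and $\theta$ as in Step 1 above. The $i$-th coordinate of $X_T(z^\theta)$ is

$$\mathrm{Clip}\big(\alpha_T(u_i+\sigma_T^*z_{T,i}^\theta)\big),\qquad u=(Y_{T-1}+\lambda_TX_{T-1})(z^\theta).$$

The $u_i$ are i.i.d. with a fixed law. So with probability at least $1-e^{-cd}$, half of them or more satisfy $|u_i|\le C$.

Given $\mathcal G_{T-1}$, the allowed sets of the attack are fixed and the coordinates of $X_T(z^\theta)$ are independent. When $|u_i|\le C$, the $i$-th coordinate has a density bounded below on $(-\epsilon,\epsilon)$. With probability at least $c$, it is then at distance at least $\epsilon/(2q)$ from all $q$ allowed values.

By Hoeffding's inequality and a union bound over $\Theta$, there is $c_*>0$ such that, with probability tending to one, $|x^{adv}-X_T(z^\theta)|\ge c_*$ for all these $\theta$. The constant $c_*$ does not depend on $r$. For small $r$, this and (20) give $\mathbb P(\mathcal A_r)\to0$. The covering argument of Step 3 completes the proof. ∎

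## 9. Stability Analysis

*Proof of Theorem 4.* Strict monotonicity is part of Lemma 7, and $V_T\le\epsilon\sqrt{g(0)}$ by the Cauchy–Schwarz inequality. The last statement follows from (19). It remains to prove the rate.

Put $h=(g(0)-g(\epsilon^2))/T$, so that $\kappa/T=h/g(\epsilon^2)$. We may assume $h\le g(\epsilon^2)$, since otherwise the bound is trivial.

Let $(s,X)$ be optimal for any horizon $T'$. Realize $W_t=\mathsf W(g(s_t))$ for a Brownian motion $\mathsf W$. Let $e(\tau)$ be the expected conditional variance of $X$ given $\mathsf W$ up to time $\tau$. Then

$$e(\tau)\le g^{-1}(\tau)\qquad\text{for } g(\epsilon^2)\le\tau\le g(0).$$

Indeed, if $t$ is the first index with $\tau\le g(s_t)$, then $e(\tau)\le\mathcal E_t(X)\le s_t\le g^{-1}(\tau)$. If there is no such index, then $e(\tau)=0$.

Put $\tau_t=g(\epsilon^2)+(t-1)h$ for $t\le T+1$. For $t\le T$, define

$$s_t'=g^{-1}(\tau_t),\qquad W_t'=\mathsf W(\tau_{t+1})-\mathsf W(h),\qquad X'=\mathbb E[X\mid W_1',\dots,W_T'].$$

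The process $W'$ has independent increments and $\mathrm{Var}\,W_t'=g(s_t')$, as (3) requires. Clearly $\mathcal E_1(X')\le\epsilon^2=s_1'$.

For $t\ge2$, the variable $X'-\mathbb E[X'\mid W'_1,\dots,W'_{t-1}]$ is the conditional expectation, given $W'$, of $X-\mathbb E[X\mid\mathsf W(u),\,u\le\tau_t]$. Hence $\mathcal E_t(X')\le e(\tau_t)\le s_t'$, and $X'$ is feasible.

Since $h\le\sigma_1^2$, we have $\mathbb E[X\,\mathsf W(h)]=hb_1$. By (11), $b_1\le V_{T'}/\sigma_1^2\le V_{T'}/g(\epsilon^2)$. Therefore

$$V_T\ge\mathbb E\big[X\,(\mathsf W(g(0))-\mathsf W(h))\big]=V_{T'}-hb_1\ge(1-\kappa/T)\,V_{T'}.$$

Now let $T'\to\infty$. ∎

*Proof of Proposition 5.* Write $\approx$ for equality up to an error $\psi(\omega_0)+o_P(1)$, where $\psi(\omega_0)\to0$ as $\omega_0\to0$.

Put $w=\nabla F(0)\sim\mathcal N(0,I)$. In law, $\nabla F(x)=\nabla F^1(\sqrt{\omega_0}\,x)$, where $F^1$ is the field with $\omega_0=1$. By Lemma 8, $\nabla F\approx w$ uniformly on $\mathbf Q$. The gain of any $x\in\mathbf Q$ is therefore $\approx\langle w,x\rangle/d$.

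Let $u=\nabla N(0)$, $G=w+u$ and $g_N(s)=\int\omega e^{-\omega s}d\mu_N$. The first iterate of I-FGSM is $x_1=\frac\epsilon2\,\mathrm{sign}G$. Condition on $(w,u)$ and apply (12) to $N$. This gives

$$\nabla J(x_1)\approx G'-c_0\,\mathrm{sign}G,\qquad G'=w+ru+\sqrt{(1-r^2)g_N(0)}\ z,$$

where $z$ is an independent standard normal vector and

$$r=\frac{g_N(\epsilon^2/8)}{g_N(0)}\in(0,1),\qquad c_0=\frac{\epsilon^2\,|g_N'(\epsilon^2/8)|}{4\,g_N(0)}\,\mathbb E[u_1\,\mathrm{sign}G_1]>0 .$$

The coordinates of $G'-c_0\,\mathrm{sign}G$ are i.i.d. with no atom at zero, so the approximation survives taking signs.

Now let $w,G,G'$ denote single coordinates. The law of $(w,G,G')$ is unchanged when $G$ and $G'$ are exchanged. Hence $\mathbb E[w\,\mathrm{sign}G']=\mathbb E[w\,\mathrm{sign}G]$, and $\mathbb E[w\mid G,G']=b(G+G')$ for some $b>0$.

Subtracting $c_0\,\mathrm{sign}G$ changes the sign of $G'$ exactly when $0<G'\,\mathrm{sign}G<c_0$. On that event, $G+G'$ has the sign of $G'$. The gain of I-FGSM minus the gain of FGSM is thus

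$$\approx\frac\epsilon2\,\mathbb E\big[w\,\big(\mathrm{sign}(G'-c_0\,\mathrm{sign}G)-\mathrm{sign}G'\big)\big]=-\epsilon b\ \mathbb E\big[\,|G+G'|\,\mathbf 1\{0<G'\,\mathrm{sign}G<c_0\}\big].$$

The right-hand side is negative and does not depend on $\omega_0$. ∎
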